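# The limits of half integrality: 2var programs and feedback vertex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A half integral relaxation of a covering program is a set of vectors with entries 0, ½ and 1, chosen independently of the weights. Its members must round up to feasible solutions, and its minimum must be superoptimal for all nonnegative weights. Hochbaum's 2var covering programs have such relaxations, solvable by a minimum cut, and she asked whether half integrality is possible for the feedback vertex set problem. We show that, in this sense, it is not. On an explicit sequence of graphs with $m$ vertices, every half integral relaxation requires linear and semidefinite formulations of size $2^{m^{\Omega(1)}}$. It also cannot be optimized in polynomial time unless NP ⊆ P/poly. No further structure is assumed of the relaxation.

We also determine how far the 2var condition can be weakened for binary covering constraints. The extra variable $z$ may appear in two constraints instead of one. If it may appear in three, the same lower bounds hold for half integral relaxations, while multiples of ⅓ suffice. With a third ordinary variable per constraint, the lower bounds hold for multiples of $1/k$, for every fixed $k$.

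## 1 Introduction

We study when a covering problem has an efficiently solvable relaxation with half integral optima. Such a relaxation gives both a lower bound and, by rounding up, a 2-approximation. The classical example is vertex cover [NT75], which was extended to two variables per inequality in [HMNT93]. Hochbaum [Hoc98] allowed a third variable $z$ that occurs in a single constraint, and called the resulting structure *2var*. She closed by asking whether half integrality is possible for three other 2-approximable problems. The first of these is undirected feedback vertex set.

A fractional vertex of one linear program does not answer such a question, since another program may do better. Hardness of approximation does not answer it either, since the factor 2 is attainable. We prove lower bounds that apply to all relaxations at once.

**Problems covered by the technique.**

- **Feedback vertex set.** No tractable relaxation is half integral.
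- **Repeated $z$-variables.** Half integrality survives when $z$ occurs in two covering constraints, and is lost when it occurs in three.
- **A third $x$-variable.** For constraints $x_u+x_v+x_w+z\ge1$, no fixed denominator suffices, even when every $z$ occurs once.

**Earlier work.** Feedback vertex set has combinatorial 2-approximations [BBF99, BG96] and compact linear programs with integrality gap 2 [CCFKW25]. Chandrasekaran, Chekuri and Kulkarni [CCK26] recently gave a tractable relaxation in which, if the graph has a cycle, every extreme point has *some* coordinate of at least ½. Our result shows that no tractable relaxation strengthens this to half integrality of *all* coordinates.

Half integrality is known beyond the 2var class, for node multiway cut [GVY94] and for the discrete relaxations of Iwata, Wahlström and Yoshida [IWY16]. Thus excluding 2var formulations would not settle the question. The relaxations in [IWY16] yield parameterized algorithms for feedback problems, but their solutions need not round up to feedback vertex sets.

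Classifications of valued constraint problems, such as [TŽ16], concern fixed local cost functions, whereas our relaxations need not be local. Size lower bounds such as [BFPS19, KMR17] exclude small integrality gaps. They cannot give our results, because all three problems have compact linear programs with gap at most 3.

Shattering was used to prove that exact optimization over an unknown range is hard in mechanism design [PSS08, DSS15], and we borrow that idea. Here we use it in both directions: shattered patterns supply points of the relaxation, and unshattered patterns supply approximately valid inequalities.

### 1.1 The Structure of the Constraints and Relaxations

A *covering program* on a set $V$ of binary variables is a system of constraints $\sum_{v\in C}x_v\ge1$. Weights $w\ge0$ are supplied separately, and $\mathrm{OPT}(w)$ is the least weight of a solution. Feedback vertex set has one constraint for each cycle.

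**Definition 1.** *A covering program is in $\mathrm{Cov}(p,d)$ if its variables are divided into $x$-variables and $z$-variables so that each constraint contains at most $p$ $x$-variables and at most one $z$-variable, and each $z$-variable occurs in at most $d$ constraints.*

The binary covering case of 2var is $\mathrm{Cov}(2,1)$. For every $d$, the standard linear program for $\mathrm{Cov}(p,d)$ has gap at most $p$. To see this, choose $\theta$ uniformly in $(0,1/p)$, and round up the $x$-variables of value at least $\theta$ and the $z$-variables of value at least $1-p\theta$.

Let $D=\{0,1/k,\dots,1\}$.

**Definition 2.** *A **$1/k$-integral relaxation** is a set $R\subseteq D^V$ such that*

- *(R1) rounding up any member of $R$ gives a feasible solution;*
- *(R2) $\mathrm{val}_R(w):=\min_{x\in R}w\cdot x\le\mathrm{OPT}(w)$ for every $w\ge0$.*

*A **formulation** of $R$ is a linear or semidefinite program, possibly with additional variables, whose feasible region does not depend on $w$, and on which $w\cdot x$ attains the minimum $\mathrm{val}_R(w)$ for every $w\ge0$. Its size is the number of inequalities or the order of the semidefinite matrix.*

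In a covering program, if any rounding is feasible then rounding up is feasible. So (R1) is the feasible rounding condition of [Hoc98]. Members of $R$ need not satisfy the original inequalities, and $R$ may depend on the program in any way. Independence from $w$ is essential, since otherwise one could halve the output of a 2-approximation algorithm.

### 1.2 The Main Theorem

**Theorem 3.**

1. *Every program in $\mathrm{Cov}(2,d)$ has a $1/\max\{2,d\}$-integral relaxation with a linear programming formulation of linear size, solvable by one minimum cut.*

2. *Consider any of the following cases:*
   - *(F) feedback vertex set in simple undirected graphs, with $k=2$;*
   - *(Z) the class $\mathrm{Cov}(2,3)$, with $k=2$;*
   - *(X) the class $\mathrm{Cov}(3,1)$, with any fixed $k$.*

   *There are a constant $\delta>0$ and an explicit sequence of programs of that kind, the $N$th having $m=N^{\Theta(1)}$ variables, such that for every choice of $1/k$-integral relaxations $R_N$:*
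   - *for all large $N$, every formulation of $R_N$ has size at least $2^{m^\delta}$;*
   - *the functions $\mathrm{val}_{R_N}$ have no polynomial size circuits unless NP ⊆ P/poly.*

In particular, the least denominator of a tractable relaxation for $\mathrm{Cov}(2,3)$ is exactly 3.

## 2 The Algorithm

We prove part 1. Let $k=\max\{2,d\}$. Replace each $x$-variable by two binary copies $x^+,x^-$. Give each constraint $C$ its own binary copy $z_C$ of its $z$-variable. Order the $x$-variables of each constraint arbitrarily, and replace $x_u+x_v+z\ge1$ by
$$x_u^++x_v^-+z_C\ge1,$$
omitting absent terms. The monotonizing step of [Hoc98] writes two such inequalities and so spends two copies of $z$. One inequality is enough for rounding.

Let $R$ be the image of the binary solutions under
$$x=\frac{x^++x^-}{k},\qquad z=\frac1k\sum_{C\ni z}z_C .$$
Every constraint has a positive variable, which gives (R1). Copying an optimal solution gives (R2).

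The constraint matrix is a bipartite incidence matrix with unit rows and columns added, so it is totally unimodular. After complementing the variables $x^-$ the system is monotone, and is solved by a minimum cut as in [Hoc98]. □

## 3 The Reduction

The proof of part 2 begins by classifying small patterns of values as good or bad, according to whether $R$ contains many copies of them. After averaging, $R$ behaves like a relaxation whose local constraints forbid the bad patterns. Sections 4 and 5 then show that any such local constraints encode the correlation polytope
$$\mathrm{COR}_n=\mathrm{conv}\{bb^T:b\in\{0,1\}^n\}.$$
Constants, and the word *bounded*, depend only on the case and on $k$.

### 3.1 The Programs

There are $N$ *sites*. Each has one variable for every *slot* in a fixed set $J$, and all sites have the same *local constraints*. We write $x_i\in D^J$ for the vector at site $i$.

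Some slots are *linked*. For every linked slot $j$ and every set $e$ of $r$ sites there is a *switch*, consisting of one or two new variables. These variables and the $x_{i,j}$, $i\in e$, must sum to at least 1.

- **(F)** There are three slots, all linked, and $r=2$. Each site is a triangle. A switch consists of two vertices, each adjacent to the two slot-$j$ vertices of its sites. The local constraint is the triangle, and the switch constraint is a 4-cycle. The program also contains all other cycles of this graph.
- **(Z)** There are six linked slots $a_1,b_1,a_2,b_2,a_3,b_3$, one unlinked slot $z$, and $r=2$. The local constraints are $a_i+b_i+z\ge1$ for $i=1,2,3$. Each switch is one $z$-variable.
- **(X)** There is one slot, which is linked, and $r=3$. There are no local constraints. Each switch is one $z$-variable.

Any binary site values satisfying the local constraints extend to a feasible solution as follows. Set a switch to 0 if one of its $r$ site variables is 1, and set it to 1 otherwise. In case (F), the undeleted switch vertices have degree at most one, and every triangle has lost a vertex, so no cycle remains.

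Fix a relaxation $R$, and add to it every vector of $D^V$ that dominates one of its members. This preserves (R1) and $\mathrm{val}_R$. Now $R$ contains every feasible binary vector: apply (R2) with $w$ the indicator of its zeros.

If $Y$ is the projection of a formulation onto the original variables, then $Y+\mathbb R_+^V=\mathrm{conv}R+\mathbb R_+^V$. Intersecting this set with the unit cube gives $\mathrm{conv}R$. So $2m$ further inequalities give a program whose projection is exactly $\mathrm{conv}R$.

### 3.2 Shattering

A *diagram* $H$ consists of a finite set of *blocks* and, for every linked slot $j$, a set of *$j$-links*. Each link is a multiset of $r$ blocks. A *homomorphism* maps blocks to blocks and $j$-links to $j$-links.

A *pattern* on $H$ is a map $\pi:H\to D^J$. Its *pullback* under a homomorphism $\psi:H'\to H$ is $\pi\circ\psi$. A pattern is *proper* if each block, rounded up, satisfies the local constraints, and each $j$-link contains a block that is positive in slot $j$.

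Let $S$ be a set of sites and $\varphi:S\to H$. A vector $x\in R$ *fits* $\varphi$ if the switch of $(e,j)$ is zero whenever $e\subseteq S$ and $\varphi(e)$ is a $j$-link.

**Definition 4.** *A pattern $\pi$ on $H$ **shatters** $S$ if, for every $\varphi:S\to H$, some $x\in R$ fits $\varphi$ and has $x_i=\pi(\varphi(i))$ for all $i\in S$. Its **dimension** is the largest size of a set that it shatters.*

Taking a pullback or increasing values cannot decrease the dimension. A proper binary pattern has dimension $N$, by the extension in Section 3.1. A pattern of dimension at least $r$ is proper, by (R1).

Call a pattern *small* if it has at most $L$ blocks, where $L=3^8+9k+7$. Let $B$ be the number of small patterns up to isomorphism. Let $g\ge3$ be an integer parameter, and suppose that $N\ge g^{B+2}$. One of the intervals $[g^t,g^{t+1})$, $1\le t\le B+1$, contains the dimension of no small pattern. Fix such a $t$ and put $M=g^{t+1}$.

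A small pattern is *good* if its dimension is at least $M$. Otherwise it is *bad*, and its dimension is less than $M/g$. A pattern on any diagram is *clean* if all its restrictions to at most $L$ blocks are good. The observations above give the following rules.

- **(P1)** Pullbacks of good patterns are clean. A small pattern that dominates a pullback of a clean pattern is good.
- **(P2)** Small proper binary patterns are good.
- **(P3)** Clean patterns are proper.

### 3.3 Averaging

A family of partial maps from $S$ to $U$ *shatters* $X\subseteq S$ if every map $X\to U$ is a restriction of one of its members. The next lemma and its proof are due to Alon, Hanneke, Holzman and Moran [AHHM21] for two labels. For more labels see [HMPSW26, Lemma 98].

**Lemma 5.** *Let $|S|=M$ and $|U|=q\ge2$. Suppose that a family $\mathcal F$ of partial maps from $S$ to $U$ shatters no set of size $\tau$. Then there is a set $\mathcal L$ of at most $(M+1)^{q\tau\ln(M+1)}$ total maps such that every $f\in\mathcal F$ differs from some $\ell\in\mathcal L$ at every point of its domain.*

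*Proof.* Let $S=\{1,\dots,M\}$. For $\mathcal H\subseteq\mathcal F$, let $\Phi_i(\mathcal H)$ count the subsets of $\{i,\dots,M\}$ shattered by $\mathcal H$. Put $\mathcal H_u=\{f\in\mathcal H:f(i)=u\}$. If $X\subseteq\{i+1,\dots,M\}$ is shattered by all $q$ families $\mathcal H_u$, then $\mathcal H$ shatters both $X$ and $X\cup\{i\}$. Hence
$$\sum_u\Phi_{i+1}(\mathcal H_u)\le(q-1)\Phi_i(\mathcal H).$$

Given $f$, scan the sites in order, starting with $\mathcal H=\mathcal F$. At site $i$, take the first label $u$ with $\Phi_{i+1}(\mathcal H_u)\le(1-1/q)\Phi_i(\mathcal H)$. If $f(i)=u$, mark $i$, replace $\mathcal H$ by $\mathcal H_u$, and let $\ell(i)$ be the first label other than $u$. Otherwise let $\ell(i)=u$.

The potential starts at no more than $(M+1)^\tau$. It remains at least 1, because $f$ remains in $\mathcal H$. Thus at most $q\tau\ln(M+1)$ sites are marked, and the marked set determines $\ell$. □

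**Lemma 6.** *There is a constant $C$ with the following property. Let $H$ have $h\ge L$ blocks, let $S$ be a set of $M$ sites, and suppose that $0<\varepsilon<1/2$ and $g\ge(h/\varepsilon)^C$. Then there is a surjection $\varphi:S\to H$ such that, for every $x\in R$ fitting $\varphi$, the vector of averages*
$$\bar x_u=\frac1{|\varphi^{-1}(u)|}\sum_{\varphi(i)=u}x_i\qquad(u\in H)$$
*is within $\ell_\infty$-distance $\varepsilon$ of the convex hull of the clean patterns on $H$.*

*Proof.* An *obstruction* is a bad pattern $\sigma$ on a subdiagram $U$ induced by exactly $L$ blocks. There are $O(h^L)$ obstructions, and a pattern is clean if it extends none of them.

Let $\mathcal F_\sigma$ consist of the partial maps $f$ from $S$ to $U$ for which some $x\in R$ fits $f$ and equals $\sigma\circ f$ on the domain of $f$. This family shatters no set of size $M/g$. Let $\mathcal L_\sigma$ be given by Lemma 5.

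For a choice of one map $\ell_\sigma\in\mathcal L_\sigma$ for each obstruction, define
$$A_i(u)=D^J\setminus\{\sigma(u):\ell_\sigma(i)=u\}.$$
For every site $i$, each pattern in $\prod_uA_i(u)$ is clean, because it differs from each $\sigma$ at the block $\ell_\sigma(i)$.

Since $\log M=O(\log g)$, there are $\exp(O(h^LM\log^2g/g))$ choices of the maps $\ell_\sigma$. Let $\eta=\varepsilon/(C'h^2)$ for a large constant $C'$, and choose $\varphi$ uniformly at random. For large $C$, Hoeffding's inequality and a union bound give a $\varphi$ such that
$$\Big|\#\{i:A_i(u)=A,\ \varphi(i)=u\}-\tfrac1h\#\{i:A_i(u)=A\}\Big|\le\eta M\tag{1}$$
for every choice of the maps, every $u$, and every $A\subseteq D^J$. In particular $|\varphi^{-1}(u)|=M/h\pm O(\eta M)$, which is positive.

Let $x$ fit $\varphi$. For each obstruction $\sigma$ on $U$, restrict $\varphi$ to the sites with $\varphi(i)\in U$ and $x_i=\sigma(\varphi(i))$. This partial map belongs to $\mathcal F_\sigma$, so we can choose $\ell_\sigma$ to differ from it throughout its domain. With these choices, $x_i\in A_i(\varphi(i))$ for all $i$.

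In particular, no site has both $A_i(u)=\emptyset$ and $\varphi(i)=u$. By (1), at most $h^2\eta M$ sites have some $A_i(u)$ empty. Discard them.

For nonempty $A$, let $\mu(u,A)\in\mathrm{conv}A$ be the average of $x_i$ over all sites with $\varphi(i)=u$ and $A_i(u)=A$, including discarded ones. If there are no such sites, take any member of $A$. For every remaining site $i$, the vector $(\mu(u,A_i(u)))_{u\in H}$ lies in $\mathrm{conv}\prod_uA_i(u)$. So the average $\xi$ of these vectors is a convex combination of clean patterns.

Both $\xi_u$ and $\bar x_u$ are convex combinations of the boundedly many vectors $\mu(u,A)$. By (1), their coefficients differ by $O(h^2\eta)$. □

### 3.4 Encoding

A *triple system* has variables divided into three parts, a set of triples with one variable from each part, and a set of *zero variables*. Every variable lies in a triple. A *solution* is a vector $y\ge0$ that vanishes on the zero variables and satisfies $y(T):=\sum_{v\in T}y_v=1$ for every triple $T$.

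**Lemma 7.** *There is a triple system of size polynomial in $n$, with distinguished variables $y_{pq}$ for $1\le p,q\le n$, such that:*

- *each $b\in\{0,1\}^n$ gives a binary solution with $y_{pq}=b_pb_q$;*
- *if the entries of a solution are multiples of $1/k'$ for an integer $k'\le k$, then $(y_{pq})\in\mathrm{COR}_n$.*

*Proof.* We use the Sherali–Adams equations [SA90]. Introduce $y_\sigma$ and $\bar y_\sigma$ for each assignment $\sigma$ to at most $k+1$ of the $n$ bits, and one more variable $o$. Require
$$y_\sigma+\bar y_\sigma+o=1,\qquad y_{\sigma,\,b_p=0}+y_{\sigma,\,b_p=1}+\bar y_\sigma=1.$$
The second equation is included whenever $\sigma$ assigns at most $k$ bits and does not assign $b_p$.

Put a copy of every variable in each part, and distribute each equation among the parts in all six ways. The zero variables are the copies of $o$ and $\bar y_\emptyset$. The first equations force the three copies of a variable to agree. Solutions are therefore consistent probability distributions on the sets of at most $k+1$ bits. Let $y_{pq}$ be the probability that $b_p=b_q=1$. The first assertion follows.

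Under the hypothesis of the second assertion, each distribution has support of size at most $k$. Start with $I=\emptyset$, and add a bit to $I$ whenever this enlarges the support of the distribution on $I$. The process stops with $|I|\le k-1$. In the distribution on $I\cup\{p\}$, the bit $b_p$ is then a function $f_p$ of the bits in $I$. Consistency on $I\cup\{p,q\}$ gives $y_{pq}=\mathbb E[f_pf_q]$, so $(y_{pq})\in\mathrm{COR}_n$. □

We will restrict the clean patterns on a diagram in a bounded number of *rounds*. A round takes polynomially many linear inequalities with bounded integer coefficients, all valid for the patterns that remain. It keeps the patterns for which they are all tight. We say that we *impose* these equations, and that the remaining patterns *survive*.

We may always impose that a value is 0 or that it is 1. If a bounded number of coordinates is known to lie in a polytope with vertices on the grid of multiples of $1/k$ in the unit cube, we may also impose any face of that polytope.

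**Definition 8.** *An **encoding** consists of a diagram $H$ of size polynomial in $n$, a bounded number of rounds, a good pattern $\pi$, and an affine map $y$ from patterns on $H$ to vectors indexed by the variables of the system in Lemma 7. The coefficients of $y$ have bounded numerators and denominators. We require:*

- *(E1) every binary solution is the image under $y$ of a surviving pullback of $\pi$;*
- *(E2) the image of every surviving pattern is a solution whose entries are multiples of $1/k'$, for some integer $k'\le k$.*

We use the following results of Lee, Raghavendra and Steurer [LRS15, Theorem 3.8 and Section 5.1]. For $f:\{0,1\}^\nu\to[0,1]$, let $M_n^f$ have entries $f(b_I)$, where $I\subseteq[n]$, $|I|=\nu$ and $b\in\{0,1\}^n$. A degree-$\nu$ *pseudo-density* is a function $\mu$ on $\{0,1\}^\nu$ with mean 1 such that $\mathbb E\mu P^2\ge0$ whenever $\deg P\le\nu/2$. If $\mathbb E\mu f<-\varepsilon$ with $0<\varepsilon\le1$, and $n\ge2\nu$, then for an absolute constant $c_0>0$,
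$$\mathrm{rk}_{\rm psd}(M_n^f)\ge\Big(\frac{c_0\varepsilon n}{\nu^3\|\mu\|_\infty\log n}\Big)^{\nu/4}\Big(\frac{\varepsilon}{\|\mu\|_\infty}\Big)^{3/2}\sqrt{\mathbb Ef}.$$
For odd $\nu\ge3$ there is such a pseudo-density with $\|\mu\|_\infty\le\nu^{3/2}$ and $\mathbb E\mu(\sum_pb_p-\nu/2)^2=0$.

Take $f=((\sum_p b_p-\nu/2)^2-1/8)/\nu^2$, $\varepsilon=1/(9\nu^2)$, and an odd $\nu=\Theta(n^{1/7})$. This gives
$$\mathrm{rk}_{\rm psd}\Big[\big(\textstyle\sum_{p\in I}b_p-\nu/2\big)^2-\tfrac18\Big]_{I,b}\ge2^{\Omega(n^{1/7})}.\tag{2}$$

**Lemma 9.** *If every classification of small patterns arising in Section 3.2 admits an encoding for each $n$, with bounds independent of the classification, then part 2 of Theorem 3 holds.*

*Proof.* Sum the slacks within each round. Combine these sums with weights that are successive powers of a large polynomial, giving earlier rounds larger weights. We obtain an affine function $\Delta$, with polynomially bounded coefficients, that vanishes on surviving patterns and is at least 1 on all other clean patterns.

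Let $c(b)$ be a quadratic polynomial with integer coefficients of absolute value at most $n^2$, and let $c^*$ be its minimum on $\{0,1\}^n$. Regard $c$ as an affine function of the $y_{pq}$. By (E2) and Lemma 7, a polynomially large $W$ ensures that
$$F_c=c\circ y+W\Delta\ge c^*$$
on all clean patterns.

Choose $\varepsilon$ inverse polynomial in $n$ so that $F_c$ changes by at most $1/8$ within distance $\varepsilon$. Lemma 6 then requires only $g=n^{O(1)}$. These bounds do not depend on the classification, so $g$ can be fixed in advance. Thus $N=n^{O(1)}$ sites suffice.

Let $S$ be a set of $M$ sites shattered by $\pi$, and take $\varphi$ from Lemma 6. Define $G_c(x)$ to be $F_c(\bar x)$ plus $W'$ times the sum of the switch variables that must vanish for $x$ to fit $\varphi$. If $x\in R$ does not fit $\varphi$, that sum is at least $1/k$. Hence, for a polynomially large $W'$,
$$G_c(x)\ge c^*-\tfrac18\qquad(x\in R).\tag{3}$$

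For each $b$, (E1) gives a surviving pattern $\pi\circ\psi$ with $y_{pq}=b_pb_q$. Apply shattering to $\psi\circ\varphi$. We obtain $x^b\in R$ that fits $\varphi$ and whose vector of averages is $\pi\circ\psi$. It does not depend on $c$, and
$$G_c(x^b)=c(b).\tag{4}$$

Now take $c(b)=(\sum_{p\in I}b_p-\nu/2)^2-1/4$, for which $c^*=0$. By (3), the affine functions $G_c+1/8$ are nonnegative on $\mathrm{conv}R$. By (4), their values at the points $x^b$ form the matrix in (2). If a polytope is the projection of a linear or semidefinite program of size $s$, every such matrix has psd rank $O(s)$ [FMPTW15, GPT13]. The size bound follows, since $n$ can be taken to be $m^{\Omega(1)}$.

Finally, a circuit for $\mathrm{val}_R$ minimizes any linear function over $R$: variables with negative coefficients can be set to 1, since $R$ is closed upward. By (3) and (4), minimizing $G_c$ determines the integer $c^*$. Use the encoding, $S$ and $\varphi$ as advice, and let $-c$ be the cut function of an input graph. This solves maximum cut. □

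It remains to construct the encodings, which we do using only (P1)–(P3). A *top block* of a diagram is a block $\top$ such that every multiset of $r$ blocks containing $\top$ is a link in every linked slot. Whenever a top block is present, its values are set to 1.

## 4 Half Integral Relaxations

In this section $k=r=2$. Sections 4.1 and 4.2 apply to both (F) and (Z).

### 4.1 Tightening the Links

A *$j$-node of value $\lambda$* is a block with value $\lambda$ in slot $j$ and value 1 in the other slots. Let $E_j$ be the pattern consisting of a top block and two $j$-linked $j$-nodes of values 0 and ½.

**Lemma 10.** *If $E_j$ is good for some linked slot $j$, there is an encoding.*

*Proof.* All links and values in this proof refer to slot $j$. Consider the triangle of $j$-nodes with values $0,\frac12,\frac12$.

*Suppose the triangle is bad.* Take a block for each variable of the triple system, and link two blocks when their variables share a triple. Add an apex linked to all these blocks, and impose that its value is 0.

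Every other block now has value at least ½. By (P1), two linked blocks cannot both have value ½. Thus $y_v=2(1-x_v)$ is binary and $y(T)\le1$. Impose $y(T)=1$, and impose $y_v=0$ on the zero variables. This gives (E2).

For (E1), map the apex to the node of value 0 in $E_j$. Map the variables with $y_v=1$ to the node of value ½, and all other variables to $\top$.

*Suppose the triangle is good.* Take a block $v$ for each variable. For each triple $T$, take a triangle of blocks $(T,v)$, $v\in T$, and link $(T,v)$ to $v$.

By (P3), each link $\{v,(T,v)\}$ has total value at least ½, and each triangle has total value at least 1. Impose equality in all these inequalities. Then $y_v=2x_v$ is binary and $y(T)=1$. Impose $y_v=0$ on the zero variables. This gives (E2).

For (E1), map the blocks into the good triangle. If $y_v=1$, map $v$ to a node of value ½ and every $(T,v)$ to the node of value 0. If $y_v=0$, map $v$ to the node of value 0. In each triple, map the two remaining blocks $(T,v)$ to the two different nodes of value ½. □

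From now on assume that every $E_j$ is bad. By (P1) and (P3), *in a clean pattern with a top block, the slot-$j$ values of two $j$-linked blocks sum to at least 1.*

### 4.2 The Network

A *network* has a set of *atoms* and, for every linked slot $j$, a partition of the atoms into nonempty *$j$-classes*. The $j$-classes are partially ordered.

The diagram of a network consists of its atoms, a top block, and a block $n_A$ for each $j$-class $A$. The block $n_A$ is $j$-linked to every atom whose $j$-class is at least $A$.

In the first round, impose value 1 in all slots of $n_A$ other than $j$. Also impose that $n_A$ and each atom of $A$ have slot-$j$ values summing to 1. All atoms of $A$ then have the same value in slot $j$, called the *value of $A$*. The links to larger classes imply that these values respect the order.

A surviving pattern is therefore described by a *valuation*: an order-preserving assignment of values to the classes, together with a value $z$ for each atom in case (Z). Conversely, every valuation describes a pattern satisfying the equations just imposed.

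For a nonempty set $\mathcal G\subseteq D^J$, let $K(\mathcal G)$ be the valued network whose atoms are the members of $\mathcal G$. Its $j$-classes are formed and ordered by the values in slot $j$. Its pattern is small. Call $\mathcal G$ *good* if this pattern is good. By (P2), a set of binary vectors satisfying the local constraints is good.

**Lemma 11.**

*(a) If the vectors of all atoms in a valuation belong to a good set $\mathcal G$, the valuation is a pullback of $K(\mathcal G)$, and hence is clean.*

*(b) In a clean valuation, consider a nonempty set of atoms whose $j$-classes form a chain for every $j$. Their vectors form a good set.*

*Proof.* For (a), map each atom to its vector and $\top$ to $\top$. Map $n_A$ to the block of the class in the same slot that has the value of $A$.

For (b), let $\mathcal G$ be the set of vectors, and choose one of the given atoms for each vector. We map $K(\mathcal G)$ into the network. Send each vector to its chosen atom and $\top$ to $\top$. Send the block of the $j$-class of value $\lambda$ to $n_A$, where $A$ is the least $j$-class of value $\lambda$ among the chosen atoms. Every chosen atom of value at least $\lambda$ has class at least $A$. So this is a homomorphism preserving values, and (P1) applies. □

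By (a), nonempty subsets of good sets are good.

### 4.3 Feedback Vertex Set

For $s\in\{\frac12,1\}^3$, put
$$\mathcal G(s)=\{(s_1,0,0),\ (0,s_2,0),\ (0,0,s_3)\}.$$
This set is good for $s=(1,1,1)$. Fix a coordinatewise minimal $s$ for which it is good.

In slot $j$, take classes $O_j\le S_j$. Between them put one class for each variable in part $j$ of the triple system, with these classes pairwise incomparable. There are three base atoms,
$$(S_1,O_2,O_3),\qquad(O_1,S_2,O_3),\qquad(O_1,O_2,S_3).$$
There is also one atom for each triple, lying in the classes of its three variables.

Impose $O_j=0$. Then $\frac12\le S_j\le1$ by (P3), so we may impose $S_j=s_j$. For a variable $v$ in part $j$, let $y_v$ be the value of its class divided by $s_j$. This is a nonnegative multiple of ½.

We claim that $y(T)\ge1$ for every triple $T$. By (P3), $y(T)\ne0$. If $y(T)=\frac12$, the atom of $T$ has value ½ in a slot $j$ with $s_j=1$, and value 0 in the other slots. Apply Lemma 11(b) to this atom and the two base atoms that vanish in slot $j$. It follows that $s_j$ can be lowered to ½, contrary to minimality.

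Impose $y(T)=1$, and impose $y_v=0$ on the zero variables. This gives (E2). Given a binary solution, assign the value $s_jy_v$ to the class of each variable $v$ in part $j$. All atoms then have vectors in $\mathcal G(s)$, so Lemma 11(a) gives (E1). This proves case (F). □

### 4.4 Three Occurrences of $z$

We first show that the relaxation cannot charge separately for all three constraints containing $z$. A place where the charges interact then gives an encoding.

Let $s\in\{\frac12,1\}^6$ be indexed by the linked slots. Let $\mathcal G(s)$ consist of the 27 vectors in which each pair $(a_i,b_i)$ is one of
$$(s_{a_i},0),\qquad(0,s_{b_i}),\qquad(0,0),$$
with $z=1$ if some pair is $(0,0)$, and $z=0$ otherwise. This set is good when all entries of $s$ are 1. Fix a minimal $s$ for which it is good.

From now on, the name of a $j$-class also denotes its value *divided by $s_j$*. These scaled values are multiples of ½.

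**The gadget.** The network $\Gamma$ has the chains
$$O\le A_i\le A_i'\le S\quad\text{in slot }a_i,\qquad O\le B_i\le B_i'\le S\quad\text{in slot }b_i,$$
with separate classes $O,S$ in each slot. For each index $i$ there are six *pairs* of classes:

- the *hard* pairs $(S,O)$, $(O,S)$, $(A_i',B_i)$ and $(A_i,B_i')$;
- the *soft* pair $(A_i,B_i)$;
- the pair $(O,O)$.

There is an atom for each of the $6^3$ choices of one pair per index.

Impose $O=0$. Impose $z=0$ on atoms with three hard pairs, and $z=1$ on atoms with a pair $(O,O)$. As in Section 4.3, we may then impose $S=1$ in every slot.

A *corner* for $i$ is a choice of $(S,O)$ or $(O,S)$ for each of the other two indices. A pair $P$ of index $i$ and a corner $c$ determine an atom $(P,c)$. We have:

> $(*)$ If $z=0$ on all four atoms $(P,c)$, the scaled values in $P$ sum to at least 1.

Indeed, the sum is nonzero by (P3). If it is ½, then $P$ has value ½ in a slot $j$ with $s_j=1$, and value 0 in its other slot. The atom vectors of $\Gamma$ then include $\mathcal G(s')$, where $s'$ is obtained by lowering $s_j$. This contradicts minimality, by Lemma 11(b).

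By $(*)$ we may impose $A_i'+B_i=A_i+B_i'=1$. Call a valuation of $\Gamma$ *admissible* if it satisfies all these equations and its atom vectors form a good set. By Lemma 11, these are exactly the surviving valuations. Put
$$v_i=1-A_i-B_i=A_i'-A_i=B_i'-B_i\in[0,1].$$
Let $\zeta$ list the $z$-values of all atoms without a pair $(O,O)$. Let $z^*$ be its entry for the *main atom*, which has three soft pairs.

We need two constructions of admissible valuations.

(i) Set $A_i=B_i=0$ and $A_i'=B_i'=1$ for all $i$, with $z=1$ on every atom containing a soft pair. All atom vectors lie in $\mathcal G(s)$. Here $v=(1,1,1)$ and $z^*=1$.

(ii) Given an admissible valuation $W$, choose a hard pair for each index $i$. Give $A_i,A_i'$ the value in $W$ of its first class, and give $B_i,B_i'$ that of its second class. Set $\zeta=0$. Every resulting atom vector occurs in $W$, so this *collapse* of $W$ is admissible. It has $v=0$.

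For each $i$, let $p_i$ map a valuation to the vector consisting of $v_i$, the scaled values of the other two soft pairs, and $\zeta$. Let $\Pi_i$ be the convex hull of the images of admissible valuations. It lies in a unit cube. For every corner $c$, it contains the binary point $o_{i,c}=(0,c,0)$, by (ii). So this point is a vertex.

**Lemma 12.** *For some $i$ and $c$, an edge of $\Pi_i$ joins $o_{i,c}$ to a vertex at which $v_i>0$ and the values of the other two soft pairs do not coincide with $c$.*

*Proof.* Suppose not. A polytope lies in the cone generated by the edges at any of its vertices. Also, $(v,\zeta)$ is an affine function of $p_i$ that vanishes at $o_{i,c}$. Thus, for every admissible $U$ and all $i,c$, we can write
$$(v,\zeta)(U)=\sum_t\mu_t\,(v,\zeta)(U_t),\qquad\mu_t>0.\tag{5}$$
Here each $U_t$ is admissible, and either has $v_i=0$ or has its other two soft pairs equal to $c$. In the latter case $v_l=0$ for $l\ne i$. All entries in (5) are nonnegative, so an entry that vanishes for $U$ vanishes for every $U_t$.

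We first show that $v_i>0$ implies $z^*>0$. Otherwise, among admissible valuations with $v_i>0$ and $z^*=0$, choose $U$ with the fewest corners $c$ for which the atom $((A_i,B_i),c)$ has positive $z$. By $(*)$ there is at least one such corner $c$.

Apply (5) at this corner. Some $U_t$ has $v_i>0$, so its other two soft pairs equal $c$. In $U_t$, the atom $((A_i,B_i),c)$ agrees with the main atom in all linked slots, and $z^*=0$. Resetting the $z$-value of that atom to 0 gives it the vector of the main atom. The result is admissible and contradicts the choice of $U$.

Now apply (5) to the valuation in (i) with $i=1$. Apply it again, with $i=2$, to each term having $v_1=0$. Every resulting term has at most one positive $v_i$. By the preceding claim and half integrality, every term satisfies
$$z^*\ge\tfrac12(v_1+v_2+v_3).$$
So the valuation in (i) satisfies this inequality too. That would give $1\ge\frac32$, a contradiction. □

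**The encoding.** Fix the edge from Lemma 12. Choose a vertex $W$ of the convex hull of admissible valuations whose image is the far end of this edge. Let $X$ be a class in a soft pair of index other than $i$ whose scaled value $X^W$ differs from its value $X^c$ at the corner.

Take a copy $\Gamma_T$ of $\Gamma$ for every triple $T$, and one reference copy $\Gamma_0$. All copies share the classes $O$ and $S$. In $\Gamma_T$, let $A_i,B_i,X$ represent the first, second and third variables of $T$, and identify classes that represent the same variable. Order the classes by the chains of the copies and by the additional relations
$$A_i^{\Gamma_0}\le A_i^{\Gamma_T},\qquad B_i^{\Gamma_0}\le B_i^{\Gamma_T}.$$

Impose the equations above, so that every copy is admissible. Then impose that $\Gamma_0$ has valuation $W$, and that $p_i(\Gamma_T)$ lies on the chosen edge for every $T$. For the three variables of $T$, define
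$$y_1=\frac{A_i-A_i^W}{v_i^W},\qquad y_2=\frac{B_i-B_i^W}{v_i^W},\qquad y_3=\frac{X-X^c}{X^W-X^c}.$$

The additional order relations give $y_1,y_2\ge0$. The number $y_3\in[0,1]$ is the position on the edge, so $v_i=y_3v_i^W$. Therefore $y_1+y_2=1-y_3$. All three numbers are multiples of ½, since the denominators are $\pm\frac12$ or $\pm1$. Imposing $y=0$ on the zero variables gives (E2).

For (E1), take a binary solution and give $\Gamma_0$ the valuation $W$. Value each $\Gamma_T$ as follows.

- If $y_3=1$, use $W$.
- If $y_1=1$, use the collapse of $W$ given by $(A_i',B_i)$ and the corner $c$.
- If $y_2=1$, use the collapse of $W$ given by $(A_i,B_i')$ and the corner $c$.

The value of each shared class is determined by its variable, so these choices agree. They respect the order and all imposed equations. Every atom vector occurs in $W$, so Lemma 11(a) gives (E1). This proves case (Z). □

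## 5 Three $x$-Variables

Here $r=3$, there is one slot, and $k$ is any fixed positive integer. Every diagram has a top block and a *root* link $\{a,b,c\}$. We write the name of a block for its value.

Let $\rho\in D$ be the least value for which the pattern $(a,b,c,\top)=(\rho,0,0,1)$ is good. By (P2) and (P3), $0<\rho\le1$. By (P1):

> $(**)$ If two blocks of a link in a clean pattern have value 0, the third has value at least $\rho$.

Impose $b=c=0$, and then $a=\rho$.

**Signals.** A *signal* $u$ consists of three blocks $a_u,b_u,c_u$ and all links in
$$\{a,a_u\}\times\{b,b_u\}\times\{c,c_u\}$$
except $\{a_u,b,c\}$. Its *gain* is $\gamma_u=\rho-a_u$, and its *cost* is $\kappa_u=b_u+c_u$.

Consider the good patterns with one signal and the imposed root values. One of them has positive gain: pull back the root pattern under $a_u\mapsto b$ and $b_u,c_u\mapsto\top$. Let $\theta$ be the minimum of $\kappa_u/\gamma_u$ over those with positive gain. Applying $(**)$ to $\{a_u,b_u,c_u\}$ shows that $\theta>0$.

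The inequality $\kappa_u\ge\theta\gamma_u$ is then valid for every signal. Impose equality, and call the surviving patterns *balanced*. In a balanced pattern all gains are nonnegative, and $\gamma_u=0$ implies $b_u=c_u=0$.

A *clause* $t\to u\vee v$ is the link $\{a_t,b_u,c_v\}$. By $(**)$, if a balanced pattern has this link and $\gamma_t>0$, then $\gamma_u>0$ or $\gamma_v>0$.

**Anchors.** An *anchor of level $\lambda>0$* consists of a diagram $K$ built from signals and clauses, a vertex $\beta$ of the convex hull of its balanced patterns, and a signal $t$ with gain $\lambda$ in $\beta$. There is an anchor with one signal, because a pattern attaining $\theta$ is balanced and has positive gain.

Given an anchor, form $K^+$ by adding three signals $u,v,w$ and the clauses
$$t\to u\vee v,\qquad t\to v\vee w,\qquad t\to w\vee u.\tag{6}$$
In the convex hull of the balanced patterns on $K^+$, consider the points that restrict to $\beta$. They form a face $\Psi$, since $\beta$ is a vertex.

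If some vertex of $\Psi$ gives one of the new signals a gain in $(0,\lambda)$, it defines an anchor of smaller level. Replace the anchor and repeat. Levels are positive multiples of $1/k$, so there are at most $k-1$ replacements. At termination $K^+$ has at most $3k+1$ signals, so its patterns are small.

For the final anchor, every vertex of $\Psi$ gives each new signal gain 0 or gain at least $\lambda$. By (6), at most one of the three gains is 0. Hence
$$\gamma_u+\gamma_v+\gamma_w\ge2\lambda\tag{7}$$
on $\Psi$. Equality holds only when the vector of gains is a convex combination of the permutations of $(\lambda,\lambda,0)$.

**The encoding.** Add to $K$ one signal for every variable of the triple system, and add the clauses (6) for every triple. Impose balance, and then impose the pattern $\beta$ on $K$. For each triple, the restriction to the corresponding copy of $K^+$ now lies in $\Psi$. So we may impose equality in (7).

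Put $y_u=1-\gamma_u/\lambda$. Then $y\ge0$ and $y(T)=1$. All entries are multiples of $1/(k\lambda)$, where $k\lambda$ is an integer between 1 and $k$. Imposing $y=0$ on the zero variables gives (E2).

Given a binary solution, map the diagram to $K$ by the identity on $K$ and by
$$(a_u,b_u,c_u)\longmapsto\begin{cases}(a,b,c)&\text{if }y_u=1,\\(a_t,b_t,c_t)&\text{if }y_u=0.\end{cases}$$
The links of each signal are preserved. In every clause (6), at least one of the two signals on the right maps to $t$. Thus the clause maps to a link of the signal $t$.

The pullback of the good pattern $\beta$ is balanced and has gains $\lambda(1-y_u)$. This gives (E1), proves case (X), and completes the proof of Theorem 3. □

## 6 Conclusions

For binary covering programs, the limit of two $x$-variables per constraint is necessary for any fixed denominator. The limit of one occurrence per $z$-variable can be raised to two, and no further, if half integrality is to be kept. Feedback vertex set has no tractable half integral relaxation in the sense of Definition 2, although it has compact linear programs with gap 2.

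The proofs of cases (F) and (Z) use $k=2$. We do not know whether feedback vertex set has a tractable $1/k$-integral relaxation for some larger fixed $k$. For $\mathrm{Cov}(2,d)$ with $d\ge4$, Theorem 3 places the least denominator between 3 and $d$, and its exact value remains open. We have not treated the other two problems in Hochbaum's question, $k$-center and maximum acyclic subgraph.
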